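# Structure Learning in Gaussian Graphical Models: Superpolynomial Low-Degree Sample Lower Bounds at Constant Nondegeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph of an $n$-variable Gaussian graphical model with maximum degree $\Delta$ and edge strength $\kappa$ can be recovered from $O(\kappa^{-2}\Delta\log n)$ samples by exhaustive search. Whether a polynomial-time algorithm can succeed with $\mathrm{poly}(\Delta,1/\kappa,\log n)$ samples is a central open problem for these models. Kelner, Koehler, Meka and Rohatgi (2024) gave low-degree evidence that nearly $\Delta^2$ samples are needed, and left open whether the gap is larger. We show that in the low-degree framework it exceeds every polynomial, already at $\kappa=1/5$.

For every $C$ there is a $\delta>0$ such that, with $\Delta^C\exp((\log n)^\delta)$ samples, polynomials of degree $(\log n)^{1+\delta}$ cannot detect whether a specified node has any neighbors. This holds even when the joint law of all other nodes is known and has a graph of degree four. A similar bound holds for sums of superpolynomially many arbitrary statistics, each reading superpolynomially many nodes relative to the sample size. The proof writes a long random vector as a sparse combination of features built from public tables, which look nearly uniform under every incomplete guess of a hidden key. Both bounds are unconditional. Their extension to all polynomial-time learners rests on the low-degree prediction.

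## 1 Introduction

A basic goal in high-dimensional statistics is to recover a sparse conditional-independence graph from a number of samples that is logarithmic in the number of variables. For Gaussian models this is statistically possible without any assumption on conditioning. Misra, Vuffray and Lokhov (2020) recover the graph from $O(\kappa^{-2}\Delta\log n)$ samples, where $\kappa$ is the smallest partial correlation across an edge. Their estimator takes time $n^{O(\Delta)}$. Polynomial-time methods with comparable guarantees need spectral assumptions, or structure such as attractiveness or walk-summability (Kelner et al., 2020).

Kelner et al. (2024) found the first evidence that this difference is inherent. Assuming that low-degree polynomials predict the complexity of negative-spike sparse PCA, they showed that efficient learners need $\Omega(\Delta^{2-\epsilon}\log n)$ samples. They also showed that the quadratic exponent is correct for testing against the empty graph, and left its tightness for structure learning open. We ask whether any fixed power of $\Delta\log n$ suffices. In the same framework, the answer is no.

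Our models have a known part and one further node $Y$, which is either isolated or a noisy signed sum of about $\Delta$ known nodes. The summands cancel almost completely. What remains points along a random direction $v$ in a space of dimension $R$, an arbitrarily large power of $\Delta$. Far fewer than $\sqrt R$ samples cannot detect an unknown direction in this space. A test must therefore learn about $v$ from the description of the known part.

That description is a collection of sign tables, each with one meaningful cell among many nuisance cells. The positions of the meaningful cells are linear functions of a hidden key. We build $v$ in $L$ levels, and at each level we reuse a one-time pad on all edges at a vertex of a random graph. Reuse multiplies the encoded length by almost $\Delta$ per level, while the sparsity grows only by polylogarithmic factors. It also leaks information along cycles. However, an incomplete guess of the key exposes a subgraph that is nearly a forest, and the leakage is too small to offset the cost of guessing.

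A graphical model imposes two further constraints. Every node must have small degree, including the nuisance nodes, and every edge must be strong. We meet both by computing the features with a Gaussian circuit that has bounded fan-in, bounded fan-out and unit noise at each gate. The resulting lower bound is Theorem 9.

## 2 Problem setup

A Gaussian graphical model is a distribution $\mathcal N(0,\Theta^{-1})$ on $\mathbb R^n$ with $\Theta\succ0$. Its graph joins $i\ne j$ when $\Theta_{ij}\ne0$. It is **$\kappa$-nondegenerate** if every edge satisfies
$$
|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}.
$$
A structure learner receives $\kappa$, a degree bound $\Delta$ and $m$ independent samples. It must output the graph with probability at least $2/3$.

We compare two experiments, $\mathbb Q$ and $\mathbb P$. Each draws a model from a prior and then draws $m$ samples from that model. A specified node is always isolated under $\mathbb Q$ and never isolated under $\mathbb P$, so a structure learner distinguishes them. The **advantage** of a nonconstant statistic $f$ is
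$$
\operatorname{Adv}(f)=\frac{|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|}{\sqrt{\operatorname{Var}_{\mathbb Q}f}}.
$$
The low-degree method predicts that no polynomial-time test exists when all polynomials of degree $(\log n)^{1+\Omega(1)}$ have vanishing advantage (Hopkins, 2018; Kunisky et al., 2019).

Norms and inner products of statistics are taken in $L^2(\mathbb Q)$. Asymptotic notation treats the number of levels $L$ as fixed.

## 3 A hidden-key obstruction

We begin with a bound that does not depend on the Gaussian model. Let $V_0,\dots,V_{L-1}$ be disjoint finite sets of vertices, and let $W=(W_0,\dots,W_{L-1})$ be uniform in $(\mathbb F_q^\Lambda)^L$. Each $u\in V_h$ has a **key** $K_u\in\mathbb F_q$, which is a fixed nonzero linear functional of $W_h$.

The observation is a collection $T$ of tables together with auxiliary data $\Omega$. Each table is owned by a vertex and has $q$ cells, indexed by $\mathbb F_q$. Its cells hold sign strings of a common length. The cell indexed by the owner's key is called **true**. Let $t$ be the total number of signs in true cells.

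Under $\mathbb Q$, all signs are independent, uniform and independent of $\Omega$. Under $\mathbb P$, given $W$, the signs outside the true cells are independent, uniform and independent of everything else. Write $\mathcal L_W$ for the likelihood ratio given $W$, assumed square integrable, and put $\mathcal L=\mathbb E_W\mathcal L_W$.

A **flat** of $V_h$ is the set of vertices whose keys vanish at some fixed nonzero value of $W_h$. Thus a set lies in a flat exactly when its key functionals have rank less than $\Lambda$. A **view** $A$ is a union of one flat from each level. Let $\mathcal L_{W,A}$ be the likelihood ratio, given $W$, of $\Omega$ together with the true cells owned by $A$. Let $\mathcal L_{W,\varnothing}$ be that of $\Omega$ alone.

For a set $S$ of sign positions, let $\chi_S(T)$ be the product of those signs. Expand
$$
\mathcal L_W=\sum_S\chi_S(T)\,\widehat{\mathcal L}_W(S),
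$$
where the coefficients are functions of $\Omega$. Call $S$ **light** if its owners lie in some view, and **heavy** otherwise.

**Lemma 1 (Cost of locating true cells).** For $S\ne\varnothing$,
$$
\|\widehat{\mathcal L}(S)\|^2\le q^{-1}\,\mathbb E_W\|\widehat{\mathcal L}_W(S)\|^2 .
$$
If $S$ is heavy, the factor $q^{-1}$ improves to $q^{-\Lambda}$.

*Proof.* The coefficient $\widehat{\mathcal L}_W(S)$ vanishes unless every position of $S$ lies in a true cell. This event prescribes the key of every owner of $S$. It has probability at most $q^{-1}$, and at most $q^{-\Lambda}$ if the owners have full rank at some level. Apply Cauchy–Schwarz to the expectation over $W$. ∎

**Theorem 2 (Hidden-key obstruction).** Suppose there are at most $F$ views, and that every $W$ and every view $A$ satisfy
$$
\|\mathcal L_{W,\varnothing}\|^2\le1+\epsilon,\qquad \|\mathcal L_{W,A}\|^2\le M.
$$

1. If $f\in L^2(\mathbb Q)$ has degree at most $D$ in $T$, with arbitrary dependence on $\Omega$, then
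$$
\operatorname{Adv}(f)^2\le\epsilon+\frac{FM}{q}+\frac{(1+\epsilon)(t+1)^D}{q^\Lambda}.
$$
2. If $f=\sum_i f_i$, and each $f_i$ depends only on $\Omega$ and a fixed set of at most $\sqrt q$ signs, then
$$
|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|
\le\sqrt{\Big(\epsilon+\frac{FM}{q}\Big)\operatorname{Var}_{\mathbb Q}f}
+\frac{1+\sqrt{FM}}{q^{\Lambda/2}}\sum_i\|f_i\|_\infty .
$$

*Proof.* Split each expansion into its light and heavy parts. The ratio $\mathcal L_{W,A}$ is a conditional expectation of $\mathcal L_W$, and consists of the terms whose owners lie in $A$. Hence $\|\mathcal L_W^{\rm light}\|^2\le FM$. The coefficient $\widehat{\mathcal L}(\varnothing)$ has mean one and squared norm at most $1+\epsilon$. Lemma 1 gives
$$
\|\mathcal L^{\rm light}-1\|^2\le\epsilon+FM/q. \tag{1}
$$

Since $\mathcal L_W\ge0$, we have $|\widehat{\mathcal L}_W(S)|\le\mathcal L_{W,\varnothing}$ pointwise. For each $W$, at most $(t+1)^D$ sets of size at most $D$ lie in true cells. By Lemma 1, the heavy terms of $\mathcal L$ of degree at most $D$ have total squared norm at most $(1+\epsilon)(t+1)^Dq^{-\Lambda}$. Part 1 follows by applying Cauchy–Schwarz to $\langle f-\mathbb E_{\mathbb Q}f,\mathcal L-1\rangle$.

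For part 2, Equation (1) handles the light terms. The inner product $\langle f_i,\mathcal L_W^{\rm heavy}\rangle$ vanishes unless $f_i$ reads $\Lambda$ true positions whose owners belong to one level and have independent key functionals. A union bound shows that this has probability at most $(\sqrt q)^\Lambda q^{-\Lambda}$. For every $W$,
$$
|\langle f_i,\mathcal L_W^{\rm heavy}\rangle|
\le|\langle f_i,\mathcal L_W\rangle|+|\langle f_i,\mathcal L_W^{\rm light}\rangle|
\le(1+\sqrt{FM})\|f_i\|_\infty .
$$
Average over $W$ and sum over $i$. ∎

A view therefore need not be close to uniform in total variation. It suffices that it leak far fewer than $\log q$ bits.

## 4 Sparse encodings with little leakage

Fix $L\ge2$ and let the integer $a$ tend to infinity. Set
$$
N=2^a-1,\quad \Lambda=a^{2^L},\quad q=2^{\Lambda^2a^{L+3}},\quad
w=(L+3)a,\quad \rho=\Big\lfloor\frac{N}{32\Lambda^2}\Big\rfloor .
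$$
Since $a$ divides $\log_2q$, the group $\mathbb F_q^\times$ has a subgroup $\Gamma$ of order $N$. We will encode $R$ signs with $k$ features, where
$$
R=N\rho^L=N^{L+1-o(1)},\qquad k=(2w)^LN=N^{1+o(1)}. \tag{2}
$$

**Graphs.** For $0\le h\le L$, let $V_h=[\rho^h]\times\Gamma$, with different levels regarded as disjoint. We identify $V_0$ with $\Gamma$ and call each set $\{o\}\times\Gamma$ an **orbit**.

For $h<L$, the elements of $V_{h+1}$ serve as the edges of a multigraph $G_h$ on $V_h$. To each $o\in[\rho^{h+1}]$ assign two vertices $(o_0,\gamma_0),(o_1,\gamma_1)\in V_h$. The edge $e=(o,s)$ then has ends
$$
e_0=(o_0,s\gamma_0),\qquad e_1=(o_1,s\gamma_1).
$$
Given $u\in V_h$ and $p\in\{0,1\}^h$, descend from $u$ by taking end $p_h$, then end $p_{h-1}$, and so on. Call the resulting element $s_p(u)\in\Gamma$ a **leaf** of $u$. By construction, $s_p(o,s)=s\cdot s_p(o,1)$.

**Keys.** We use polynomial key predistribution in the style of Blundo et al. (1992). For $h<L$, put $\beta_h=a^{2^{L-h}}$, so that $\beta_h^{2^h}=\Lambda$. Read $W_h$ as the coefficient vector of a polynomial in variables $(z_p)_{p\in\{0,1\}^h}$, of degree less than $\beta_h$ in each variable. Let $[p]$ be the integer with binary digits $p$. Define $K_u$ by evaluating this polynomial at
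$$
z_p=s_p(u)^{\beta_h^{[p]}}. \tag{3}
$$

**Lemma 3 (Flats are small and few).** A flat meets every orbit in fewer than $\Lambda$ vertices. There are $2^{O(\Lambda a)}$ views.

*Proof.* Number the monomials by reading their exponents as base-$\beta_h$ digits. On an orbit,
$$
K_{(o,s)}=\sum_{i<\Lambda}W_{h,i}\,c_{o,i}\,s^i,\qquad c_{o,i}\ne0.
$$
For $W_h\ne0$, this polynomial in $s$ has fewer than $\Lambda$ roots. A flat consists of all vertices whose functionals lie in the span of its own functionals, so it is determined by fewer than $\Lambda$ of its members. Level $h$ therefore has at most $(|V_h|+1)^\Lambda$ flats. ∎

**Lemma 4 (Flats induce few cycles).** For all large $a$, the graphs can be chosen so that, for every $h<L$, the subgraph of $G_h$ induced by any flat becomes a forest after deleting at most $\Lambda^2a^2$ edges.

Independent uniform assignments work with high probability. The proof, in Appendix A, compares the induced subgraph with a subcritical random graph. Fix such graphs from now on.

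**Messages.** Let $I=\{0,\dots,w-1\}$. The map $\operatorname{val}(\alpha)=\sum_{j\in I}2^j\alpha(j)$ is a bijection from $\{\pm1\}^I$ to the odd integers in $(-2^w,2^w)$. A **split** of a sign $\theta$ is a pair $(\alpha_0,\alpha_1)$ with
$$
\operatorname{val}(\alpha_0)+\operatorname{val}(\alpha_1)=2\theta.
$$
Each sign has $2^w-1$ splits, and either half of a split determines the other.

Give each $u\in V_h$, for $0\le h\le L$, an independent uniform **pad** $\theta_u\in\{\pm1\}^{I^{L-h}}$. The top-level pads form the vector
$$
v=(\theta_e)_{e\in V_L}\in\{\pm1\}^R.
$$
For $e\in V_{h+1}$, split every entry $\theta_e(J)$ independently and uniformly, and denote the halves by $\alpha_{e,i}(\cdot,J)$ for $i\in\{0,1\}$. The two **messages** of $e$ are the entrywise products
$$
g_{e,i}=\alpha_{e,i}\odot\theta_{e_i}.
$$
They satisfy
$$
2\theta_e(J)=\sum_{i\in\{0,1\}}\sum_{j\in I}2^j\,g_{e,i}(j,J)\,\theta_{e_i}(j,J). \tag{4}
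$$
All pads and splits are independent of $W$.

For each pair $(e,i)$, create a table $T_{e,i}$ owned by $e_i$. Under $\mathbb P$, its true cell $T_{e,i}[K_{e_i}]$ holds $g_{e,i}$. For large $a$, the true cells contain $t\le N^{L+2}$ signs.

**Lemma 5 (Leakage of a view).** Let $g_A$ list the messages owned by a view $A$, and let $|g_A|$ be their total length. For every $v$ and every string $g$,
$$
\Pr(g_A=g\mid v)\le M_0\,2^{-|g_A|},\qquad M_0=2^{1+Lw^L\Lambda^2a^2}=q^{o(1)}.
$$

Along a tree edge, one message is nearly uniform because its split is fresh. The other is uniform because the child's pad is fresh. Only the edges deleted in Lemma 4 can leak substantially. Appendix B gives the conditioning argument.

**Features.** Fix $p\in\{0,1\}^L$ and $s\in\Gamma$, and write $p_{\le h}$ for the first $h$ digits of $p$. For each $h<L$, substitute
$$
z_{p_{\le h}}=s^{\beta_h^{[p_{\le h}]}}
$$
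into $W_h$. The coefficients of the $L$ resulting polynomials form the **true tag** of $(p,s)$. It is an element of $\mathbb F_q^\tau$, where
$$
\tau=\sum_{h<L}\Lambda/\beta_h=\Theta(\Lambda/a^2).
$$
An arbitrary $U\in\mathbb F_q^\tau$ proposes a key $K_u^U$ for each vertex: evaluate the corresponding polynomial at the remaining values in (3). The true tag proposes the correct key for $u\in V_h$ whenever $s_{p_{\le h}}(u)=s$.

A **feature** is a tuple $\phi=(p,s,j,U)$ with $j\in I^L$ and $U\in\mathbb F_q^\tau$. There are $d=kq^\tau$ features. Exactly $k$ of them carry their true tag, and we call these features true.

For $e\in V_L$, let $e=e^{(L)},e^{(L-1)},\dots,e^{(0)}$ be its descent along $p$. Define
$$
X_{e,\phi}=\mathbf 1\{s_p(e)=s\}\prod_{h=1}^{L}
T_{e^{(h)},p_h}\big[K^U_{e^{(h-1)}}\big](j_h,\dots,j_L). \tag{5}
$$
The matrix $X$ is a function of the tables alone. Each entry is either zero or a product of $L$ signs. Write $|\phi|=j_1+\dots+j_L$.

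**Proposition 6 (Sparse representation).** Under $\mathbb P$, put $c_\phi=\theta_s(j)$ for each true feature $\phi=(p,s,j,U)$. Then
$$
\sum_{\phi\text{ true}}c_\phi\,2^{|\phi|}X_{e,\phi}=2^Lv_e\qquad\text{for every }e\in V_L.
$$

*Proof.* If $\phi$ is true and $s_p(e)=s$, every key proposed in (5) is correct. The left side therefore equals
$$
\sum_{p\in\{0,1\}^L}\ \sum_{j\in I^L}2^{j_1+\dots+j_L}\,\theta_{s_p(e)}(j)
\prod_{h=1}^Lg_{e^{(h)},p_h}(j_h,\dots,j_L).
$$
Applying (4) a total of $L$ times to $2^L\theta_e$ gives the same expression. ∎

A tag is shorter than one key polynomial by a factor of order $a^2$. This ratio is what will make the degree in Theorem 2 superlogarithmic in the dimension.

## 5 A nondegenerate bounded-degree realization

Number the elements of $V_L$ by $1,\dots,R$ and the features by $1,\dots,d$. Put
$$
B=3k^24^{wL}Rd+1,\qquad \nu=(4^LR+1)B.
$$
Each occurrence of $\omega$ below is a separate standard Gaussian innovation, independent of everything else. The known part of the model consists of the nodes
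$$
\begin{aligned}
Z_{e,0}&=\sqrt B\,\omega,\\
Z_{e,\phi}&=Z_{e,\phi-1}+\omega &&(1\le\phi\le d),\\
H_{\phi,e}&=H_{\phi,e-1}+X_{e,\phi}Z_{e,\phi}+\omega &&(1\le e\le R),\\
H_{\phi,R+i}&=2H_{\phi,R+i-1}+\omega &&(1\le i\le|\phi|),
\end{aligned} \tag{6}
$$
where $H_{\phi,0}=0$ is not a node. These equations copy the $R$ sources $Z_{e,0}$, accumulate each feature, and rescale it. Let $O_\phi=H_{\phi,R+|\phi|}$ be the output for feature $\phi$.

Under $\mathbb Q$, the tables are uniform and $Y\sim\mathcal N(0,\nu)$ is an independent node. Under $\mathbb P$, the tables are those of Section 4 and
$$
Y=\sum_{\phi\text{ true}}c_\phi O_\phi+\xi,\qquad \xi\sim\mathcal N(0,1). \tag{7}
$$
In both experiments the model is drawn once, and then $m=\lfloor R^{1/3}\rfloor$ samples are drawn from it. The number of nodes satisfies $d\le n\le dN^{O(1)}$, so
$$
\log n=\Theta\Big(\frac{\Lambda\log q}{a^2}\Big)=\Theta\big(a^{3\cdot2^L+L+1}\big). \tag{8}
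$$

**Lemma 7 (Validity of the models).** For large $a$, every model in either prior is $1/5$-nondegenerate, has maximum degree at most $\Delta=k+2$, and has condition number at most $n^3$. The marginal model of the nodes in (6) has maximum degree at most four. Under $\mathbb P$, the neighbors of $Y$ are the true outputs.

*Proof.* The quadratic form of $\Theta$ is the sum of the squared residuals of the defining equations, each divided by its noise variance. The source equations, and the equation for $Y$ under $\mathbb Q$, affect only the diagonal. All other equations have integer coefficients and unit noise. Thus every nonzero off-diagonal entry has magnitude at least one.

A node receives at most one on the diagonal from its own equation. It appears in at most two further equations with coefficient $\pm1$, or in one with coefficient two. Every diagonal entry is therefore at most five, which proves nondegeneracy.

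Adjacent nodes must share an equation, and in (6) each node shares equations with at most four others. An output shares equations with at most two. Equation (7) adds a clique on $Y$ and the $k$ true outputs, with $\Theta_{Y,O_\phi}=-c_\phi\ne0$.

Finally, $\|\Theta\|\le5(\Delta+1)$, and every node has variance at most $dN^{O(1)}$. Since $N=n^{o(1)}$, the condition number is at most $\|\Theta\|\operatorname{tr}\Theta^{-1}\le n^{2+o(1)}$. ∎

To apply Theorem 2, let $\Omega$ contain, for each sample, all innovations in (6) and the value $y=Y/\sqrt\nu$. Under $\mathbb Q$, this is a standard Gaussian vector independent of $T$. The samples are functions of $(T,\Omega)$.

Let $\eta$ consist of $W$, the pads and the splits. True features read only true cells, so $\eta$ determines the law of $\Omega$ under $\mathbb P$, independently of the other cells. Denote its likelihood ratio by $\ell_\eta$.

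**Lemma 8 (Overlap bound).** If $\eta,\eta'$ have top-level vectors $v,v'$, then
$$
0\le\langle\ell_\eta,\ell_{\eta'}\rangle\le
\Phi(v,v'):=\max\Big\{\frac1\nu,\ 1-\frac{|\langle v,v'\rangle|+2}{R}\Big\}^{-m}.
$$
For independent uniform $v,v'$, we have $\mathbb E\,\Phi(v,v')=1+o(1)$.

The gate noise reaches $Y$ through coefficients that depend on the hidden neighborhood, so it cannot be discarded. Lemma 8 bounds its effect uniformly over those coefficients. The calculation is in Appendix C.

## 6 The gap exceeds every polynomial

**Theorem 9 (Sample lower bound).** For every integer $C\ge1$, there are a $\delta>0$ and a sequence of experiments $(\mathbb P,\mathbb Q)$, with $n\to\infty$ and
$$
m\ge\Delta^C\exp\big((\log n)^\delta\big),
$$
that have the following properties. All models are $1/5$-nondegenerate, with maximum degree at most $\Delta$ and condition number at most $n^3$. The node $Y$ is isolated under $\mathbb Q$ and has $\Delta-2$ neighbors under $\mathbb P$. Moreover:

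1. Uniformly over polynomials $f$ of degree at most $(\log n)^{1+\delta}$ in the samples, $\operatorname{Adv}(f)=o(1)$. This remains true for polynomials in the samples and the tables $T$, which determine the joint law of all nodes other than $Y$.
2. If $f=\sum_i f_i$, and each $f_i$ is an arbitrary bounded function of the samples of at most $m^{\log m}$ fixed nodes, then
$$
|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|
\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}
+e^{-(\log n)^{1+\delta}}\sum_i\|f_i\|_\infty .
$$

*Proof.* Take $L=3C+3$ and $\delta=1/\big(3(3\cdot2^L+L+1)\big)$. By (8), $(\log n)^\delta=\Theta(a^{1/3})$. Equation (2) gives, for large $a$,
$$
m=N^{C+4/3-o(1)}\ge\Delta^CN\ge\Delta^C\exp\big((\log n)^\delta\big).
$$
Lemma 7 supplies the properties of the models.

We next check the hypotheses of Theorem 2. Fix $W$, and let $\eta,\eta'$ be independent hidden states with this key. Their vectors $v,v'$ are independent and uniform. Lemma 8 gives
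$$
\|\mathcal L_{W,\varnothing}\|^2=\mathbb E\langle\ell_\eta,\ell_{\eta'}\rangle\le1+o(1).
$$
For a view $A$, we have
$$
\mathcal L_{W,A}(g,\Omega)=2^{|g_A|}\,\mathbb E_\eta\big[\mathbf 1\{g_A(\eta)=g\}\,\ell_\eta(\Omega)\big].
$$
Square this identity and integrate under $\mathbb Q$. Lemmas 8 and 5 give
$$
\begin{aligned}
\|\mathcal L_{W,A}\|^2
&=2^{|g_A|}\,\mathbb E\big[\mathbf 1\{g_A(\eta)=g_A(\eta')\}\langle\ell_\eta,\ell_{\eta'}\rangle\big]\\
&\le2^{|g_A|}\,\mathbb E\big[\Phi(v,v')\Pr\big(g_A(\eta)=g_A(\eta')\mid v,v'\big)\big]\\
&\le(1+o(1))M_0 .
\end{aligned}
$$
Together with Lemma 3, this verifies the hypotheses with $\epsilon=o(1)$ and $FM=q^{o(1)}$.

Set $D=\lfloor\Lambda\log_2q/a^{3/2}\rfloor$. Since $\log(t+1)=O(a)$, we have $(t+1)^D=q^{o(\Lambda)}$. By Theorem 2, every statistic of degree at most $D$ in $T$ has advantage $o(1)$.

Equations (5) and (6) show that each sample coordinate, as a function of $(T,\Omega)$, has degree at most $L$ in $T$. By (8),
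$$
D=\Theta(\sqrt a\,\log n)\ge L(\log n)^{1+\delta}.
$$
This proves part 1.

For part 2, each node depends on at most $RL$ table signs, and $RL\,m^{\log m}=2^{O(a^2)}\le\sqrt q$. The second part of Theorem 2 therefore applies. Its last coefficient is at most $q^{-\Lambda/3}\le e^{-(\log n)^{1+\delta}}$. ∎

**Corollary 10 (One superpolynomial family).** There is a single sequence of such experiments with $m=(\Delta\log n)^{\omega(1)}$ on which all polynomials up to some degree $\omega(\log n)$ have advantage $o(1)$.

*Proof.* For each $C$, choose a member of the sequence in Theorem 9 so large that its advantage bound is at most $1/C$ and $(\log n)^\delta\ge C\max\{1,\log\log n\}$. ∎

The estimator of Misra et al. distinguishes these experiments with $O(\Delta\log n)$ samples. The difficulty is therefore not statistical.

**Corollary 11 (Conditional hardness for all efficient learners).** Assume the low-degree prediction for the experiments of Section 5: for every fixed $L$, no polynomial-time test has both error probabilities at most $1/3$ for all large $a$. Then no polynomial-time structure learner for $1/5$-nondegenerate Gaussian graphical models has sample complexity
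$$
\mathrm{poly}(\Delta)\cdot\exp\big((\log n)^{o(1)}\big).
$$
In particular, none has sample complexity $\mathrm{poly}(\Delta,\log n)$.

*Proof.* Choose $C$ above the learner's exponent in $\Delta$. Theorem 9 supplies enough samples for large $n$. Run the learner and report whether $Y$ is isolated. ∎

## 7 Related work

The closest result is that of Kelner et al. (2024), described in the introduction. Buhai, Ding and Tiegel (2024) independently obtained a quadratic barrier for improper sparse regression. Both start from a negative spike planted in an identity covariance. The quadratic-sample test of Kelner et al. shows that an empty null graph cannot yield a larger exponent. Our null model has many edges, and they conceal the direction in which the new edges act.

**Efficient structure learning.** Neighborhood Lasso (Meinshausen and Bühlmann, 2006) and CLIME (Cai et al., 2011) require assumptions beyond sparsity and nondegeneracy. Kelner et al. (2020) remove conditioning assumptions for attractive and walk-summable models. In discrete models, computational lower bounds come from higher-order interactions that encode noisy parities (Bresler et al., 2014; Klivans and Meka, 2017). Gaussian models have only pairwise interactions, so that construction is unavailable.

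**Ill-conditioned sparse regression.** Hardness is known for estimators that must return sparse vectors (Zhang et al., 2014; Gupte et al., 2024). Kelner et al. (2021) give lower bounds for preconditioned Lasso. These results do not imply a structure-learning bound, which must allow general algorithms and needs the entire joint model to be sparse and nondegenerate. Chandrasekaran, Meka and Stavropoulos (2025) show that regression is easy when the support is uniformly random. In our construction, the support and the design are drawn together.

**Borrowed techniques.** Giving each party a restriction of a multivariate polynomial, so that groups can derive common keys, is due to Blundo et al. (1992). One-time pads and additive secret sharing over the integers are standard. Abram et al. (2023) develop cryptographic schemes in which short secrets index a structure planted in public random data. The new steps here are the reuse of pads on graphs whose flats induce few cycles, and the conversion of the resulting encoding into a graphical-model lower bound.

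## 8 Scope and limitations

Theorem 9 is unconditional for the two stated classes of statistics. Corollary 11 is conditional, and we do not derive its hypothesis from planted clique or a standard cryptographic assumption. Low-degree predictions can fail on problems with algebraic structure (Holmgren and Wein, 2021; Buhai et al., 2025), and our tables have such structure. Part 2 of Theorem 9 addresses this in part, since each summand may run Gaussian elimination or lattice reduction on the nodes it reads. It does not cover arbitrary computation on all nodes at once.

For fixed $L$, the gap in $\Delta$ is polynomial. With $O(R)$ samples, regressing $Y$ on the sources distinguishes the two experiments. The exponent is unbounded because $L$ is arbitrary, and $\delta$ decreases as $L$ grows. We do not prove that $n^{\Omega(1)}$ samples are needed.

## 9 Conclusion

For low-degree tests, no polynomial in $\Delta$ and $\log n$ bounds the number of samples needed to learn nondegenerate Gaussian graphical models. The failure already occurs when deciding whether one node is attached to a known model of degree four. Whether the same gap follows from a standard hardness assumption, and how fast the sample requirement grows beyond every polynomial, remain open.

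## Appendix A Proof of the cycle bound

We prove Lemma 4. Loops and parallel edges count as cycles.

Choose all assignments independently and uniformly. Fix $h<L$ and condition on $G_0,\dots,G_{h-1}$. These graphs determine the flats of $V_h$ and are independent of $G_h$. Fix one flat $A$, and put
$$
b=\rho^h,\qquad \pi_0=\Lambda^2/N,\qquad z=\Lambda a^2.
$$
The definition of $\rho$ gives $\rho\pi_0\le1/32$.

Call $o\in[\rho b]$ **live** if some edge $(o,s)$ has both ends in $A$. Given $o_0$ and $o_1$, Lemma 3 shows that this restricts the uniform ratio $\gamma_1/\gamma_0$ to at most $\Lambda^2$ values. Its conditional probability is thus at most $\pi_0$. Let $\bar G$ be the multigraph on $[b]$ with an edge $\{o_0,o_1\}$ for each live $o$.

**Components are small.** A component with more than $z$ vertices contains a tree with $z$ edges. Specify its root, its shape as a rooted plane tree, and its distinct edge labels with their orientations. There are at most $b\,4^z(2\rho b)^z$ specifications.

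Expose the specified edges outward from the root. Each is live and attached to its already determined parent with probability at most $\pi_0/b$. The probability of a component with more than $z$ vertices is therefore at most
$$
b(8\rho\pi_0)^z\le b\,4^{-z}.
$$

**Few edges close cycles.** Now expose all $\rho b$ labels in order. Call a label **closing** if it is live and its two ends already lie in one component with at most $z$ vertices. Given the past, this has probability at most $\pi_0z/b$. The probability of at least $z$ closing labels is at most
$$
\binom{\rho b}{z}\Big(\frac{\pi_0z}{b}\Big)^z\le(\mathrm e\rho\pi_0)^z\le4^{-z}.
$$

Except with probability $2b\,4^{-z}$, deleting at most $z$ labels thus makes $\bar G$ a forest. There are $2^{O(\Lambda a)}$ flats and $z=\Lambda a^2$. A union bound gives this conclusion for all flats and all levels with probability $1-o(1)$.

**Returning to $G_h$.** Each label accounts for fewer than $\Lambda$ edges induced by $A$. Deleting the edges of the chosen labels therefore removes at most $\Lambda z=\Lambda^2a^2$ edges.

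The edges of any remaining label form a matching between two different orbits. A surviving cycle would project to a closed walk in the forest in which consecutive edges have different labels. No such walk exists. ∎

## Appendix B Proof of the leakage bound

We prove Lemma 5. Let $\mathcal F_h$ be generated by the pads at levels at least $h$ and the splits of the vertices at levels greater than $h$. Then $\mathcal F_L$ is generated by $v$, and the messages owned by $V_h$ are $\mathcal F_h$-measurable.

Fix $h<L$ and condition on $\mathcal F_{h+1}$. The pads at level $h$ remain independent and uniform. The splits of different edges $e\in V_{h+1}$ are independent of each other and of these pads. Each message has $\mu=w^{L-h}$ signs. A single half $\alpha_{e,i}$ takes any prescribed value with probability at most
$$
(2^w-1)^{-\mu/w}=c_h2^{-\mu},\qquad c_h=(1-2^{-w})^{-\mu/w}.
$$

Apply Lemma 4 to $A\cap V_h$, root each tree of the resulting forest, and expose the root pads. Process the forest edges outward from the roots. For each edge, first expose its splits. The parent's pad is known, so the parent's message has its prescribed value with conditional probability at most $c_h2^{-\mu}$. Then expose the child's pad. The child's message has its prescribed value with conditional probability exactly $2^{-\mu}$.

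Next expose all other level-$h$ pads, followed by the splits of the remaining edges, one edge at a time. An edge with exactly one end in $A$ contributes a factor of at most $c_h2^{-\mu}$. A deleted edge has two messages in the view. Using only one of them bounds its contribution by $c_h2^{-\mu}=c_h2^{\mu}\cdot2^{-2\mu}$.

Suppose the view contains $t_h$ signs at this level. Their conditional probability of taking any prescribed value is at most
$$
c_h^{|V_{h+1}|}\,2^{w^L\Lambda^2a^2}\,2^{-t_h}.
$$
This bound does not depend on the conditioning. Apply it successively for $h=0,\dots,L-1$, using the tower property. Finally,
$$
\prod_hc_h^{|V_{h+1}|}\le(1-2^{-w})^{-t}\le2,
$$
because $t\,2^{-w}\le1/N$. Multiplying the bounds proves the inequality in Lemma 5. Moreover, $\log M_0=O(\Lambda^2a^{L+2})=o(\log q)$. ∎

## Appendix C Proof of the overlap bound

We prove Lemma 8. Let $\omega^{\rm src}\in\mathbb R^R$ be the source innovations of one sample. Equation (6) gives
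$$
O_\phi=2^{|\phi|}\sqrt B\sum_eX_{e,\phi}\,\omega^{\rm src}_e+\zeta_\phi,
$$
where $\zeta_\phi$ is a linear form in the other innovations. The copying, accumulation and doubling gates together give
$$
\operatorname{Var}\zeta_\phi\le4^{|\phi|}(Rd+R+1)\le3\cdot4^{wL}Rd.
$$
By Proposition 6 and the definition of $B$,
$$
Y=2^L\sqrt B\,\langle v,\omega^{\rm src}\rangle+\zeta+\xi,
\qquad \operatorname{Var}\zeta\le B-1. \tag{9}
$$

Generate $y$ and $y'$ from the states $\eta$ and $\eta'$, using the same innovations in (6) and independent copies of $\xi$. Let $\psi,\psi'$ be their variances and $r$ their covariance. Equation (9) and the inequality $B/\nu\le1/R$ imply
$$
1-\frac1R\le\psi,\psi'\le1,\qquad |r|\le\frac{|\langle v,v'\rangle|+1}{R}.
$$
Put $x=1-(\psi+\psi')/2\in[0,1/R]$. The independent copies of $\xi$ give $\operatorname{Var}(y-y')\ge2/\nu$. Hence
$$
1-r-x=\tfrac12\operatorname{Var}(y-y')
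\ge\max\Big\{\frac1\nu,\ 1-\frac{|\langle v,v'\rangle|+2}{R}\Big\}. \tag{10}
$$

Let $\varphi_2$ be the joint density of $(y,y')$ and $\varphi$ the standard normal density. Integrating out the common innovations, the inner product of the two one-sample likelihood ratios is
$$
\int_{\mathbb R}\frac{\varphi_2(u,u)}{\varphi(u)}\,du
=\big[\psi+\psi'-2r-(\psi\psi'-r^2)\big]^{-1/2},
$$
provided the bracket is positive. The bracket equals
$$
(1-r)^2-(1-\psi)(1-\psi')\ \ge\ (1-r)^2-x^2\ \ge\ (1-r-x)^2>0.
$$
Taking the $m$th power and using (10) proves $0\le\langle\ell_\eta,\ell_{\eta'}\rangle\le\Phi(v,v')$.

It remains to average over $v$ and $v'$. Their inner product $S$ is a sum of $R$ independent uniform signs. For $R\ge8$, the event $|S|\le R/4$ implies $\Phi\le\exp(2m(|S|+2)/R)$. Its complement has probability at most $2e^{-R/32}$, and $\Phi\le\nu^m$ always.

We also have $\mathbb E\,e^{|S|/\sqrt R}\le2e^{1/2}$. Since $2m\le\sqrt R$ for large $a$, Jensen's inequality gives
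$$
1\le\mathbb E\,\Phi\le e^{4m/R}\big(2e^{1/2}\big)^{2m/\sqrt R}+2\nu^me^{-R/32}.
$$
Here $m\le R^{1/3}$ and $\log\nu=O(\log n)=R^{o(1)}$. The first term tends to one and the second to zero. ∎
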